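\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\pF}{\widetilde{\mathcal{F}}}
\newcommand{\pT}{\widetilde{\mathcal{T}}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Local Walk-Summability and the Convergence of Message Passing in Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for loopy belief propagation (LBP) in a Gaussian graphical model is walk-summability, which requires the model to remain valid under every choice of signs on its edges. Feedback message passing (FMP) removes nodes in order to meet this requirement, and experiments have suggested that about $\log n$ of the $n$ nodes are enough. In this paper the graph and the magnitudes of the edge weights are arbitrary, and the signs are independent and unbiased. We show that walk-summability is then needed only {\em locally}. On every graph, if each ball of radius $\calO(\log\log n)$ is walk-summable with a fixed margin, then with high probability the model is valid and LBP converges in $\calO(\log n)$ iterations. The order of the radius is optimal. The proof gives a bound, with leading constant one, on the norm of any randomly signed symmetric matrix. We also show that, on every graph, validity with a margin and with sufficiently high probability already implies convergence. For bounded degrees, we prove that both properties are equivalent to walk-summability of all sets of $\calO(\log n)$ nodes. Finally, we count the feedback nodes that make FMP converge whenever the model is valid with a fixed margin, up to a polynomially small probability of failure. On grids the worst-case number is $\Theta(\log n)$, and on sparse random graphs $\lceil\ln n\rceil$ nodes suffice.
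\end{abstract}

\section{Introduction}
A Gaussian graphical model describes jointly normal variables through a sparse information matrix $J=I-R$. Models of this kind arise in imaging, spatial statistics and communications, often at sizes that rule out inverting $J$. Loopy belief propagation (LBP) estimates the means and variances using only messages between neighboring nodes. If it converges, its means are exact \cite{weiss}. However, it can fail on a model that is valid, i.e., one with $J$ positive definite.

The main sufficient condition for convergence is {\em walk-summability} \cite{mjw}: the matrix $\bar R$ of absolute edge weights must have spectral radius less than one. Equivalently, the model must be valid for every assignment of signs to its edges. The condition is global, and it takes no account of cancellation among walks.

Liu, Chandrasekaran, Anandkumar and Willsky \cite{fmp} proposed {\em approximate feedback message passing} (FMP) for models on which LBP fails. A small set of nodes, called a pseudo feedback vertex set (pseudo-FVS), is treated exactly, and LBP runs on the rest. Their convergence theory requires the rest to be walk-summable. In experiments on grids with random, symmetrically distributed weights, they found that $\lceil\log n\rceil$ feedback nodes were enough. They did not prove such a bound, and they asked for further study of random graphs.

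These findings raise three questions. How much of walk-summability does LBP need when the signs are not chosen by an adversary? When is validity alone enough? How many feedback nodes does a valid model require?

We answer these questions for models with arbitrary magnitudes and independent unbiased signs. Our main result is that, on every graph, walk-summability has to be checked only on balls of radius $\calO(\log\log n)$ (Theorems \ref{thm:norm} and \ref{thm:local}). The difference can be large. There are models that satisfy the local condition but must lose a constant fraction of their nodes to become walk-summable. We also show that if a model on any graph is valid with a margin for all but a suitably small inverse-polynomial fraction of the sign patterns, then LBP converges for nearly all of them (Theorem \ref{thm:valid}). For bounded degrees we obtain a necessary and sufficient condition (Theorem \ref{thm:equiv}).

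It follows that feedback nodes need only remove local obstructions. On grids, sparse random graphs and other families, a model with many such obstructions is unlikely to be valid at all. This leads to a selection rule with $\calO(\log n)$ nodes under which FMP converges whenever the model is valid with a margin (Theorem \ref{thm:fmp}). On grids this number is optimal up to a constant factor.

Convergence beyond walk-summability has been studied before. Su and Wu \cite{suwu} characterize it through the message updates of the given instance. Ruozzi and Tatikonda \cite{ruozzi} relate it to graph covers, and Watanabe \cite{watanabe} relates LBP to periodic Jacobi matrices on trees. Convergence is known for special dense random ensembles \cite{mpt}, and it can be forced by adding an outer loop to the algorithm \cite{jbd}. Saha et al.\ \cite{saha} give approximation algorithms for lowering the global spectral radius by deleting nodes. The result closest to our norm bound is due to Mohanty, O'Donnell and Paredes \cite{mop}, following Bilu and Linial \cite{bl}. They show that a random signing of a $d$-regular graph has norm at most $2\sqrt{d-1}+o(1)$ if every ball of radius $r\gg(\log\log n)^2$ contains at most one cycle. Our bound allows any weights, degrees and short cycles, and it needs only $r\gg\log\log n$. The bounds for general patterns in \cite{bvh,ls} do not give the leading constant for sparse graphs.

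Section \ref{sec:back} fixes notation and lists the known results that we use. Section \ref{sec:conv} reduces the convergence of LBP to a bound on one moment of $R$. Section \ref{sec:local} bounds this moment by local quantities. Section \ref{sec:fmp} applies the results to FMP, and Section \ref{sec:concl} describes what remains open.

\section{Background}
\label{sec:back}
\subsection{Gaussian Graphical Models}
Let $\calG=(\calV,\calE)$ be a simple graph with $n\ge3$ nodes, and let $\calN(i)$ be the set of neighbors of $i$. We consider densities proportional to $\exp\{-\frac12\mathbf{x}^TJ\mathbf{x}+\bh^T\mathbf{x}\}$ with $J=I-R$, where $R$ is symmetric, has zero diagonal and is supported on $\calE$. The means are $\boldsymbol{\mu}=J^{-1}\bh$ and the covariance is $P=J^{-1}$. Throughout,
\[
R_{ij}=\sigma_{ij}\bar R_{ij},
\]
where the magnitudes $\bar R_{ij}\ge0$ are fixed and the signs $\sigma_e$, $e\in\calE$, are independent and uniform on $\{-1,1\}$. Independent symmetric weights reduce to this case by conditioning on their magnitudes.

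We write $\|\cdot\|$ for the Euclidean and operator norms, $\rho(\cdot)$ for the spectral radius, and $R_U$ for the principal submatrix on $U\subseteq\calV$. An empty matrix has spectral radius zero. The {\em cycle rank} of $U$ is the dimension over $\mathbb F_2$ of the cycle space of the subgraph induced by $U$. We call $U$ {\em balanced} if the signs around each cycle of this subgraph have product one. A set of cycle rank $c$ is balanced with probability $2^{-c}$. In that case $R_U$ is conjugate to $\bar R_U$ by a diagonal matrix of signs, so
\begin{equation}
U\text{ balanced}\quad\Longrightarrow\quad\lambda_{\max}(R)\ge\rho(\bar R_U).
\label{eq:balanced}
\end{equation}

\subsection{Loopy Belief Propagation}
We use synchronous LBP with all messages initialized to zero. It can be written as $\hat J^{(0)}_{i\backslash u}=1$, $\hat h^{(0)}_{i\backslash u}=h_i$, and
\begin{equation}
\hat J^{(k)}_{i\backslash u}=1-\sum_{v\in\calN(i)\backslash u}\frac{R_{iv}^2}{\hat J^{(k-1)}_{v\backslash i}},\qquad
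\hat h^{(k)}_{i\backslash u}=h_i+\sum_{v\in\calN(i)\backslash u}R_{iv}\frac{\hat h^{(k-1)}_{v\backslash i}}{\hat J^{(k-1)}_{v\backslash i}}.
\label{eq:lbp}
\end{equation}
Here $u$ is a neighbor of $i$, or the symbol $\emptyset$, which excludes no neighbor. After $k$ iterations, the variance and mean of node $i$ are estimated by $1/\hat J^{(k)}_{i\backslash\emptyset}$ and $\hat h^{(k)}_{i\backslash\emptyset}/\hat J^{(k)}_{i\backslash\emptyset}$. LBP is {\em well posed} if every $\hat J^{(k)}_{i\backslash u}$ is positive. At a fixed point of \eqref{eq:lbp} with all $\hat J$ positive, the mean estimates solve $J\boldsymbol{\mu}=\bh$ \cite{weiss}.

\subsection{Walk-sum Analysis}
The weight $\phi(w)$ of a walk $w$ is the product of the entries of $R$ along it, and $\phi(\calW)=\sum_{w\in\calW}\phi(w)$. A walk is {\em reduced} if it has no subwalk $(i,j,i)$. Replacing such subwalks by $(i)$ until none remain gives the unique {\em reduced form} of a walk. A self-return walk is {\em backtracking} if its reduced form is a single node. Let $g_i$ be the least length of a self-return walk at $i$ that is not backtracking, with $g_i=\infty$ if there is none.

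Our analysis is based on the moments
\[
\tau_\ell=\E\Tr R^{2\ell}=\sum_{w,w'}\E[\phi(w)\phi(w')],
\]
where the sum is over pairs of walks of length $\ell$ with the same first node and the same last node. Each term is nonnegative, because a product of signs has mean zero or one. Suppose that $\calW_1,\calW_2,\ldots$ are fixed sets of walks of length $\ell$, that the walks within each set share their first and last nodes, and that no walk lies in more than $q$ of the sets. Expanding the squares gives
\begin{equation}
\sum_a\E[\phi(\calW_a)^2]\le q\,\tau_\ell.
\label{eq:pairs}
\end{equation}

We also use three standard results on independent unbiased signs.
\begin{enumerate}
\item (Kahane \cite{kahane}) If $X=\sum_e\sigma_eX_e$ for fixed vectors $X_e$ in a normed space, then $\Pr(\|X\|>2t)\le4\Pr(\|X\|>t)^2$ for all $t>0$.
\item (Talagrand \cite{talagrand}) If $F$ is convex and $L$-Lipschitz in the Euclidean norm, then $F(\sigma)$ exceeds its median by $t$ or more with probability at most $4\exp(-t^2/(16L^2))$.
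\item (Bonami, see \cite{odonnell}) If $p$ is a polynomial of degree at most $m$, then $(\E[p(\sigma)^4])^{1/2}\le3^m\E[p(\sigma)^2]$.
\end{enumerate}

\subsection{Feedback Message Passing}
\label{sec:backfmp}
Given a pseudo-FVS $\pF$, approximate FMP runs LBP on $\pT=\calV\backslash\pF$ with $|\pF|+2$ potential vectors and combines the results through a Schur complement. Suppose that $J$ is valid and that LBP on $\pT$ converges for every potential vector. Then FMP returns exact means everywhere and exact variances on $\pF$. Its variance error at $i\in\pT$ equals the error that LBP makes in $(J_{\pT}^{-1})_{ii}$ \cite[Theorem 2 and its proof]{fmp}. When we apply a result to $\pT$, we keep the deleted nodes as isolated nodes, so that $n$ is unchanged.

\section{Convergence of LBP with Random Signs}
\label{sec:conv}
In this section we show that a single moment $\tau_m$ controls all iterations of LBP. For a margin $\delta\in(0,1)$ and a failure probability $\eta\in(0,1)$, set
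\[
N=\frac{n}{\delta\eta},\qquad\vartheta=e^{-\delta/2},\qquad m(\delta,\eta)=\left\lceil\frac{40}{\delta}\ln N\right\rceil.
\]
\begin{definition}
The matrix $R$ is {\em $(\delta,\eta)$-convergent} if $\|R\|\le\vartheta$ and, for every $t\in[0,1]$ and every $\bh$, the model $J=I-tR$ has the following properties.
\begin{enumerate}
\item[(i)] LBP is well posed and the quantities in \eqref{eq:lbp} converge.
\item[(ii)] After $k$ iterations, each mean estimate is within $N^{26}e^{-\delta k/4}\|\bh\|$ of the exact mean, and each variance estimate is within $N^{26}e^{-\delta k/4}$ of its limit $\widehat P_{ii}$.
\item[(iii)] For every node, $|\widehat P_{ii}-P_{ii}|\le2\vartheta^{g_i}/(1-\vartheta)$.
\end{enumerate}
\end{definition}
In particular, $\calO(\delta^{-1}\log(N/\epsilon))$ iterations reach a tolerance $\epsilon$. We have not tried to optimize numerical constants.

\subsection{A Linear Operator for LBP}
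The recursion \eqref{eq:lbp} is nonlinear, and its coefficients for the means change with $k$. We replace it by the powers of one linear operator.

A {\em state} is a tuple $x=(u,v_0,\ldots,v_d;k)$ with integers $0\le d\le k$. We require that $(v_0,\ldots,v_d)$ be a reduced walk, that $u\in\calN(v_0)\cup\{\emptyset\}$, and that $v_1\ne u$ if $d\ge1$. We call $k$ the {\em budget}, and we call $x$ a {\em root} if $d=0$. Put $v_{-1}=u$. For $v\in\calN(v_d)$ we allow the following moves, each of weight $R_{v_dv}$.
\begin{itemize}
\item {\em Retreat:} if $d\ge1$ and $v=v_{d-1}$, delete $v_d$.
\item {\em Advance:} if $d<k$ and $v\ne v_{d-1}$, append $v$.
\item {\em Commit:} if $d=0$, $k\ge1$ and $v\ne u$, go to the root $(v_0,v;k-1)$.
\end{itemize}
Let $T(x,x')$ be the weight of a retreat or an advance from $x$ to $x'$, let $C(x,x')$ be the weight of a commit, and let $K=T+C$. These matrices have bounded absolute row and column sums, so they are bounded operators on square-summable functions of the state.

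The operator $T$ is symmetric. It is a direct sum of finite trees, one for each root $(u,i;k)$. This tree is the computation tree of depth $k$ for node $i$ with the branch through $u$ removed. A commit moves the root to one of its children.

\begin{proposition}
\label{prop:operator}
If $\|R\|\le\vartheta$, $\|T\|\le\vartheta$ and $\|K^L\|\le N^{20}\vartheta^L$ for all $L\ge0$, then $R$ is $(\delta,\eta)$-convergent.
\end{proposition}
\begin{IEEEproof}
Since $T$ and $K$ are linear in $R$, the hypotheses hold for $tR$ whenever $t\in[0,1]$. We may therefore take $t=1$.

Eliminating the subtrees below a root $x=(u,i;k)$ shows, by induction on $k$, that
\begin{equation}
\frac1{\hat J^{(k)}_{i\backslash u}}=(I-T)^{-1}(x,x)=\sum_{L\ge0}T^L(x,x).
\label{eq:var}
\end{equation}
This number lies in $[1/2,1/(1-\vartheta)]$, so LBP is well posed. The terms with $L\le k$ do not depend on $k$. Hence \eqref{eq:var} converges as $k\to\infty$, with error at most $2\vartheta^{k+1}/(1-\vartheta)$. This gives the variance bound in (ii).

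For $u=\emptyset$, the $L$th term of the limit is the total weight of the backtracking walks of length $L$ at $i$. It equals $(R^L)_{ii}$ when $L<g_i$, and both quantities are at most $\vartheta^L$ in absolute value. Since $P_{ii}=\sum_L(R^L)_{ii}$, we obtain (iii).

For the means, let $b(u,i;k)=h_i$ on roots and $b=0$ on other states. The states reachable from $x$ in $L$ moves have at most $L+1$ different budgets, and each node has at most $n$ roots with a given budget. Thus
\begin{equation}
|(K^Lb)(x)|\le N^{20}\vartheta^L\sqrt{(L+1)n}\,\|\bh\|.
\label{eq:term}
\end{equation}
The series $y=\sum_LK^Lb$ converges at every state. Each row of $K$ has finitely many nonzero entries, so $(I-T)y=b+Cy$. The right side vanishes outside the roots. By \eqref{eq:var},
\[
y(u,i;k)=\frac1{\hat J^{(k)}_{i\backslash u}}\Big(h_i+\sum_{v\in\calN(i)\backslash u}R_{iv}\,y(i,v;k-1)\Big),
\]
where the sum is absent for $k=0$. Comparing with \eqref{eq:lbp} gives $y(u,i;k)=\hat h^{(k)}_{i\backslash u}/\hat J^{(k)}_{i\backslash u}$.

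The budget does not restrict the first $k$ moves from $(u,i;k)$. So $(K^Lb)(u,i;k)$ is the same for all $k\ge L$. By \eqref{eq:term}, $y(u,i;k)$ converges, with error at most
\[
2N^{20}\sqrt n\,\|\bh\|\sum_{L>k}(L+1)\vartheta^L
\le\frac{2N^{20}\sqrt n\,e^{-\delta k/4}}{(1-e^{-\delta/4})^2}\|\bh\|
\le N^{26}e^{-\delta k/4}\|\bh\|.
\]
Here we used $1-e^{-\delta/4}\ge\delta/5$ and $N\ge3$. The limit is a fixed point of \eqref{eq:lbp}, so its means are exact. This proves (i) and (ii).
\end{IEEEproof}

\subsection{A Moment Condition for Convergence}
The first step of the next proof is Haagerup's argument for free groups \cite{haagerup}. The idea of modifying a tree operator at its root is suggested by the representations of Pytlik and Szwarc \cite{ps}.

\begin{proposition}
\label{prop:moment}
Let $m=m(\delta,\eta)$. If $\tau_m\le2n(1-\delta)^{2m}$, then $R$ is $(\delta,\eta)$-convergent with probability at least $1-\eta$.
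\end{proposition}
\begin{IEEEproof}
Put $\theta=1-\delta$. The number $\tau_\ell/n$ is the $2\ell$th moment of a uniformly chosen eigenvalue of $R$. By Jensen's inequality, $\tau_\ell\le2n\theta^{2\ell}$ for $1\le\ell\le m$. Fix such an $\ell$ and write $K^\ell=T^\ell+D_\ell$, where $D_\ell$ collects the sequences of moves with at least one commit. Every sequence of moves traces a walk in $\calG$ of the same weight.

{\em Step 1: Sequences without a commit.} Write $T^\ell=\sum_{a,a'=0}^{\ell}T_{a,a'}$. The matrix $T_{a,a'}$ keeps the entries $(x,x')$ for which $x$ and $x'$ lie in the same tree, at distances $a$ and $a'$ from their nearest common ancestor $z$. Either of $x$ and $x'$ determines $z$, so $T_{a,a'}$ is a direct sum of blocks indexed by $z$.

An entry of a block is $\phi(\calW)$, where $\calW$ consists of the walks traced by the tree walks of length $\ell$ from $x$ to $x'$. These walks have a common reduced form, and hence a common product of signs. So $\phi(\calW)^2$ is not random. Given $z$, $a$ and $a'$, the reduced form determines $x$ and $x'$. The sets $\calW$ within a block are therefore disjoint. By \eqref{eq:pairs}, each block has squared Frobenius norm at most $\tau_\ell$, and
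\begin{equation}
\|T^\ell\|\le(\ell+1)^2\sqrt{\tau_\ell}\le4n\ell^2\theta^\ell.
\label{eq:T}
\end{equation}

{\em Step 2: Sequences with a commit.} Let $D^{k,j}$ be the block of $D_\ell$ from budget $k$ to budget $k-j$, where $1\le j\le\min(k,\ell)$. It collects the sequences with exactly $j$ commits.

We first show that such a sequence is determined by its initial state $x$ and the walk $w$ that it traces. The state after $i$ commits can be viewed as a node in the tree of $x$, together with the ancestor of that node at depth $i$. The walk $w$ determines the successive nodes. After the $i$th commit the depth never falls below $i$, so this commit must be the last step from depth $i-1$ to depth $i$. This identifies all $j$ commits. Hence $D^{k,j}(x,x')=\phi(\calW_{x,x'})$ for a set $\calW_{x,x'}$ of walks with common endpoints.

Next we count the pairs $(x,x')$ for which a given walk $w$ belongs to $\calW_{x,x'}$. Specify the times of the first and last commits, and the entry $u$ of $x$. The part of $w$ before the first commit has reduced form $(v_d,\ldots,v_0)$, which determines $x$. The last commit and the reduced form of the part after it determine $x'$. There are thus at most $n\ell^2$ pairs, and \eqref{eq:pairs} gives $\E\|D^{k,j}\|_F^2\le n\ell^2\tau_\ell$.

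Each sequence under consideration visits the root of the tree of $x$, so it stays within depth $\ell$ of that root. Apart from zero rows and columns, $D^{k,j}$ is therefore the same for all $k\ge\ell$. For fixed $j$, blocks with different $k$ have disjoint rows and disjoint columns. Consequently $\|D_\ell\|\le\sum_{j\le\ell}\max_{j\le k\le\ell}\|D^{k,j}\|_F$. By the Cauchy--Schwarz inequality,
\begin{equation}
\E\|D_\ell\|^2\le\ell\sum_{j\le k\le\ell}\E\|D^{k,j}\|_F^2\le2n^2\ell^5\theta^{2\ell}.
\label{eq:D}
\end{equation}

{\em Step 3: Higher powers.} Let $\Lambda=6nm^3/\sqrt\eta$. By \eqref{eq:D} and Markov's inequality, with probability at least $1-\eta/2$ we have $\|D_\ell\|\le2nm^3\theta^\ell/\sqrt\eta$ for all $1\le\ell\le m$. With probability at least $1-\eta/2$ we also have $\Tr R^{2m}\le4n\theta^{2m}/\eta$. When both events occur, \eqref{eq:T} gives
\[
\|K^\ell\|\le\Lambda\theta^\ell\quad(0\le\ell\le m),\qquad\|T\|^m\le\Lambda\theta^m,\qquad\|R\|^m\le\Lambda\theta^m.
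\]
Since $N\ge3$ and $m\le41N^2$, we have $\Lambda\le6\cdot41^3N^7\le N^{20}\le e^{\delta m/2}$. Thus $\Lambda\theta^m\le\vartheta^m$, and both $\|T\|$ and $\|R\|$ are at most $\vartheta$. For $L=qm+\ell$ with $0\le\ell<m$,
\[
\|K^L\|\le\|K^m\|^q\|K^\ell\|\le N^{20}\vartheta^L.
\]
Proposition \ref{prop:operator} completes the proof.
\end{IEEEproof}

\subsection{Validity and Convergence}
\begin{theorem}
\label{thm:valid}
Consider any graph and any magnitudes. If
\[
\Pr(\lambda_{\min}(J)<\delta)\le N^{-60/\delta},
\]
then $R$ is $(\delta,\eta)$-convergent with probability at least $1-\eta$.
\end{theorem}
\begin{IEEEproof}
Let $m=m(\delta,\eta)$, $\theta=1-\delta$ and $p=\Pr(\|R\|>\theta)$. Since $R$ and $-R$ have the same distribution, $4p\le8N^{-60/\delta}\le4^{-m}$. Iterating Kahane's inequality gives $4\Pr(\|R\|>2^j\theta)\le(4p)^{2^j}$ for all $j\ge0$. Therefore
\[
\E\big[(\|R\|/\theta)^{2m}\big]\le1+\sum_{j\ge0}4^{m(j+1)}\Pr(\|R\|>2^j\theta)\le1+\frac14\sum_{j\ge0}4^{m(j+1-2^j)}\le2.
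\]
Hence $\tau_m\le2n\theta^{2m}$, and Proposition \ref{prop:moment} applies.
\end{IEEEproof}

{\bf Remarks:}
\begin{enumerate}
\item If $\rho(\bar R)\le1-\delta$, the hypothesis holds for every $\eta$. Taking $\eta<2^{-|\calE|}$ gives convergence for all signs. Thus Theorem \ref{thm:valid} contains the convergence theorem for walk-summable models in \cite{mjw}.
\item Let $a=\max_{ij}\bar R_{ij}$. As a function of the signs, $\lambda_{\max}(R)$ is convex and $\sqrt2a$-Lipschitz. Suppose that $a^2$ is at most a sufficiently small absolute constant times $\delta^3/\ln N$. By Talagrand's inequality, $\Pr(\lambda_{\min}(J)\ge2\delta)>1/2$ then implies the hypothesis. This covers dense and banded models with arbitrary profiles of weak couplings.
\end{enumerate}

\section{Local Walk-Summability}
\label{sec:local}
Let $\operatorname{dist}$ denote distance in $\calG$, and let $B(u,r)$ be the set of nodes within distance $r$ of $u$. We define the {\em local spectral radius}
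\[
\rho_r=\max_{u\in\calV}\rho(\bar R_{B(u,r)}).
\]
Each node can evaluate its own term from the magnitudes in its neighborhood.

\subsection{General Graphs}
The moment $\tau_m$ counts self-return walks that use every edge an even number of times. At any time during such a walk, the edges used an odd number of times form a small set, and this set contains a path from the current node to the starting node. We use this set to assign the walk to a nearby center, in a way that changes little at each step.

The state space below is the mod-two homology cover of $\calG$, as in \cite{ags}. The use of a partition of unity is the localization method for Schr\"odinger operators \cite{cfks}. On a tree, our partition reduces to the familiar averaging along a path toward a root \cite{yu}.

\begin{theorem}
\label{thm:norm}
Consider any graph and any magnitudes. Let $m\ge1$ and $r$ be integers and let $\epsilon\in(0,1/3)$, with $r\ge\epsilon^{-1}\ln(m+1/\epsilon)$. Then for every node $o$,
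\begin{equation}
\E[(R^{2m})_{oo}]\le\left(\frac{\rho_r}{1-3\epsilon}\right)^{2m}.
\label{eq:main}
\end{equation}
In particular, for $m=\lceil\epsilon^{-1}\ln n\rceil$ we have $\|R\|\le e^\epsilon\rho_r/(1-3\epsilon)$ with probability at least $1-1/n$.
\end{theorem}
\begin{IEEEproof}
Let $\Omega$ be the set of pairs $x=(v,\omega)$, where $v\in\calV$ and $\omega$ is a set of at most $m$ edges whose set of odd-degree nodes is $\{o\}\triangle\{v\}$. Define a symmetric nonnegative matrix $H$ on $\Omega$ by
\[
H\big((v,\omega),(v',\omega\triangle\{vv'\})\big)=\bar R_{vv'}\qquad(vv'\in\calE),
\]
whenever both pairs lie in $\Omega$. All other entries are zero.

Follow a walk from $o$, recording its current node and the edges used an odd number of times so far. A self-return walk of length $2m$ has expected weight $|\phi(w)|$ if this edge set is empty at the end, and zero otherwise. In the first case the edge set never has more than $m$ elements. Hence
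\begin{equation}
\E[(R^{2m})_{oo}]=H^{2m}\big((o,\emptyset),(o,\emptyset)\big)\le\rho(H)^{2m}.
\label{eq:lift}
\end{equation}

{\em Step 1: A distribution of centers.} For $x=(v,\omega)$, let $S_x$ consist of $o$ and the endpoints of the edges in $\omega$. Then $v\in S_x$. Also $|S_x\backslash\{o\}|\le m$, because every endpoint other than $o$ and $v$ meets at least two edges of $\omega$. Put $q=1-\epsilon$, $c_o=1/\epsilon$, and $c_u=1$ for $u\ne o$. Define a probability distribution on $S_x$ by
\[
\pi_x(u)=\frac{c_u\,q^{\operatorname{dist}(v,u)}}{Z_x},\qquad Z_x=\sum_{u\in S_x}c_u\,q^{\operatorname{dist}(v,u)}.
\]
Let $d=\operatorname{dist}(v,o)$. If $v\ne o$, these are the only two nodes of odd degree in $\omega$, so $\omega$ contains a path between them. This path has a node at each of the distances $0,\ldots,d-1$ from $v$. In all cases, therefore,
\begin{equation}
Z_x\ge\sum_{j=0}^{d-1}q^j+\frac{q^d}{\epsilon}=\frac1\epsilon.
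\label{eq:Z}
\end{equation}
It follows that the nodes at distance $r$ or more from $v$ have total mass at most
\begin{equation}
\frac{(m+1/\epsilon)q^r}{Z_x}\le\epsilon.
\label{eq:far}
\end{equation}

{\em Step 2: Adjacent states.} Let $\chi_u(x)=\sqrt{\pi_x(u)}$ if $u\in S_x\cap B(v,r)$, and let $\chi_u(x)=0$ otherwise. Then $\sum_u\chi_u(x)^2\le1$. We claim that
\begin{equation}
\sum_u\chi_u(x)\chi_u(x')\ge1-3\epsilon\qquad\text{whenever }H(x,x')>0.
\label{eq:overlap}
\end{equation}
Write $x=(v,\omega)$ and $x'=(v',\omega')$. By symmetry we may assume that $Z_x\ge Z_{x'}$. Since $v$ and $v'$ are neighbors, $\pi_{x'}(u)\ge q\,\pi_x(u)$ for all $u\in S_x\cap S_{x'}$.

The sets $\omega$ and $\omega'$ differ only in the edge $vv'$, and $S_{x'}$ contains both $o$ and $v'$. Thus $S_x\backslash S_{x'}\subseteq\{v\}\backslash\{o\}$, which has $\pi_x$-mass at most $\epsilon$ by \eqref{eq:Z}. Together with \eqref{eq:far}, this shows that $S_x\cap S_{x'}\cap B(v,r-1)$ has $\pi_x$-mass at least $1-2\epsilon$. Each node $u$ in this set lies in $B(v',r)$ and contributes at least $\sqrt q\,\pi_x(u)$ to \eqref{eq:overlap}. Since $\sqrt q(1-2\epsilon)\ge1-3\epsilon$, the claim follows.

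{\em Step 3: Localization.} Suppose that a function $\psi$ on $\Omega$ vanishes unless $v$ lies in a given ball of radius $r$. Put $\Psi_v=(\sum_\omega\psi(v,\omega)^2)^{1/2}$. Applying the Cauchy--Schwarz inequality to the sum over $\omega$ gives
\begin{equation}
\langle\psi,H\psi\rangle\le\sum_{v,v'}\bar R_{vv'}\Psi_v\Psi_{v'}\le\rho_r\|\psi\|^2.
\label{eq:ball}
\end{equation}
Let $f\ge0$ be a unit eigenvector of $H$ with eigenvalue $\rho(H)$. The function $\chi_uf$ vanishes unless $v\in B(u,r)$. By \eqref{eq:overlap} and \eqref{eq:ball},
\[
(1-3\epsilon)\rho(H)\le\sum_u\langle\chi_uf,H(\chi_uf)\rangle\le\rho_r\sum_u\|\chi_uf\|^2\le\rho_r.
\]
With \eqref{eq:lift}, this proves \eqref{eq:main}. The last assertion follows from Markov's inequality applied to $\Tr R^{2m}$.
\end{IEEEproof}

We can now state the local condition for convergence. Define
\[
r(\delta,\eta)=\left\lceil\frac6\delta\ln\Big(m(\delta/2,\eta)+\frac6\delta\Big)\right\rceil.
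\]
For fixed $\delta$ and inverse-polynomial $\eta$, this radius is $\calO(\log\log n)$.

\begin{theorem}
\label{thm:local}
Consider any graph and any magnitudes. If $\rho_r\le1-\delta$ for $r=r(\delta,\eta)$, then $R$ is $(\delta/2,\eta)$-convergent with probability at least $1-\eta$.
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{thm:norm} with $\epsilon=\delta/6$ and $m=m(\delta/2,\eta)$. Since $(1-\delta)/(1-\delta/2)\le1-\delta/2$, we get $\tau_m\le n(1-\delta/2)^{2m}$. Now apply Proposition \ref{prop:moment} with margin $\delta/2$.
\end{IEEEproof}

{\bf Remarks:}
\begin{enumerate}
\item Take a $d$-regular graph with $d\ge3$ and girth much larger than $\log\log n$. Give each edge a fixed magnitude $a$ with $1/d<a<1/(2\sqrt{d-1})$. Then $\rho_r\le2a\sqrt{d-1}<1$, so LBP converges with high probability. After deleting any $k$ nodes, however, the spectral radius of $\bar R$ is still at least $ad(1-2k/n)$. Reaching walk-summability would take $\Omega(n)$ feedback nodes.
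\item The order of the radius cannot be reduced. Take a cubic graph with $s=\log_2n+\calO(1)$ nodes and girth $\Omega(\log s)$, and form $\lfloor n/s\rfloor$ disjoint copies with all magnitudes $0.34$. For some $r=\Omega(\log\log n)$ all balls are trees, so $\rho_r<0.97$. Each copy is balanced with probability at least $2^{-s/2-1}=\Omega(n^{-1/2})$ if we choose it connected. With high probability some copy is balanced, and then $\lambda_{\max}(R)\ge1.02$.
\end{enumerate}

\subsection{Graphs of Bounded Degree}
For bounded degrees, balls can be replaced by sets of $\calO(\log n)$ nodes, and the resulting condition is also necessary. The proof groups the entries of an eigenvector by size, an idea also used in \cite{bl}.

\begin{theorem}
\label{thm:equiv}
For a sequence of models with $n\to\infty$ and degrees at most $\Delta$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is $\delta>0$ such that, for every $A>0$ and all large $n$, $\Pr(\lambda_{\min}(J)<\delta)\le n^{-A}$.
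\item[(b)] There is $\delta>0$ such that, for every $A>0$ and all large $n$, each set $U$ of at most $A\ln n$ nodes satisfies $\rho(\bar R_U)\le1-\delta$.
\item[(c)] There is $\delta>0$ such that, for every $A>0$ and all large $n$, $R$ is $(\delta,n^{-A})$-convergent with probability at least $1-n^{-A}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By definition, (c) implies (a). A set of at most $A\ln n$ nodes is balanced with probability at least $n^{-A\Delta}$, so (a) implies (b) by \eqref{eq:balanced}.

Assume (b), with $\delta<1$. All magnitudes are then at most one for large $n$. Fix $A$ and put $\epsilon=\delta/20$, $m=m(\delta/2,n^{-A})$ and $r=\lceil\epsilon^{-1}\ln(m+1/\epsilon)\rceil$. Then $m=\calO(\log n)$, and each ball $B$ of radius $r$ has $(\log n)^{\calO(1)}$ nodes. The estimates below are uniform in $B$.

{\em Step 1: The median on a ball.} Apply Theorem \ref{thm:norm} to the graph induced by $B$, with $m'=\lceil(\ln\ln n)^2\rceil$ in place of $m$. The balls needed there have $(\log\log n)^{\calO(1)}$ nodes, so (b) applies to them. Hence $\E\Tr R_B^{2m'}\le|B|(1-\delta+3\epsilon)^{2m'}$, and Markov's inequality gives
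\begin{equation}
\Pr(\lambda_{\max}(R_B)>1-\delta+4\epsilon)=o(1).
\label{eq:median}
\end{equation}

{\em Step 2: The tail on a ball.} Let $Q=\Delta/\epsilon$ and $s=A'\ln n$, where $A'$ is a constant chosen below. Define
\[
F(\sigma)=\max\{y^TR_By:\ \|y\|\le1,\ \|y\|_\infty^2\le e^{2Q}/s\}.
\]
We claim that $\lambda_{\max}(R_B)\le\epsilon+\max(1-\delta,F)$.

Let $z$ be a unit eigenvector for $\lambda_{\max}(R_B)$. Group its nonzero entries by the value of $\lfloor(\ln|z_i|-\xi)/Q\rfloor$, where $\xi$ is uniform on $[0,Q]$. An edge $ij$ with $|\ln|z_i/z_j||=t$ joins different groups with probability at most $t/Q$, and it satisfies $|z_iz_j|\le e^{-t}(z_i^2+z_j^2)$. Since $2te^{-t}\le1$, the expected sum of $2|z_iz_j|$ over edges between groups is at most $\Delta/Q=\epsilon$. For some $\xi$ and some group, the normalized restriction $y$ of $z$ therefore satisfies $y^TR_By\ge\lambda_{\max}(R_B)-\epsilon$. If the group has at most $s$ nodes, then $y^TR_By\le1-\delta$ by (b). Otherwise $\|y\|_\infty^2\le e^{2Q}/s$, and $y^TR_By\le F$. This proves the claim.

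The function $F$ is convex. Its squared Lipschitz constant is at most
\[
\max_y\sum_{ij\in\calE}4y_i^2y_j^2\le\frac{2\Delta e^{2Q}}{s}.
\]
Since $F\le\lambda_{\max}(R_B)$, its median is at most $1-\delta+4\epsilon$ by \eqref{eq:median}. Talagrand's inequality gives
\begin{equation}
\Pr(\lambda_{\max}(R_B)>1-\delta+6\epsilon)\le4\exp\Big(-\frac{\epsilon^2s}{32\Delta e^{2Q}}\Big)\le\Big(\frac{\epsilon}{3^m\Delta}\Big)^2.
\label{eq:tail}
\end{equation}
The last inequality holds for a large enough constant $A'$, because $m=\calO(\log n)$.

{\em Step 3: From balls to the graph.} Let $\psi$ be as in \eqref{eq:ball}, supported over $B$. Define a random vector $Y$ by $Y_v=\sum_\omega\psi(v,\omega)\prod_{e\in\omega}\sigma_e$. Then $\E\|Y\|^2=\|\psi\|^2$ and $\E[Y^TR_BY]=\langle\psi,H\psi\rangle$. Each $Y_v$ has degree at most $m$. Bonami's inequality and the triangle inequality give $(\E\|Y\|^4)^{1/2}\le3^m\|\psi\|^2$. On the event in \eqref{eq:tail} we use $\|R_B\|\le\Delta$ and the Cauchy--Schwarz inequality. This yields
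\[
\langle\psi,H\psi\rangle\le(1-\delta+7\epsilon)\|\psi\|^2.
\]
Using this bound in place of \eqref{eq:ball}, the proof of Theorem \ref{thm:norm} gives
\[
\tau_m\le n\Big(\frac{1-\delta+7\epsilon}{1-3\epsilon}\Big)^{2m}\le n(1-\delta/2)^{2m}.
\]
Proposition \ref{prop:moment} now gives (c), with margin $\delta/2$.
\end{IEEEproof}

\section{Approximate Feedback Message Passing}
\label{sec:fmp}
We now drop all assumptions on the magnitudes and on the probability of validity. We also allow the model to be scaled after the signs are drawn. This covers the procedure in \cite{fmp}, where a multiple of the identity is added to a random matrix to make it valid. After normalization, such a model has the form $I-tR$.

\subsection{Finding a Pseudo-FVS of Logarithmic Size}
\begin{definition}
A family $\calU$ of node sets is an {\em $(r,\gamma,c)$-patch family} if each member has cycle rank at most $c$ and each ball of radius $r$ has a random partition with two properties. Every part is contained in a member of $\calU$, and every edge of the ball joins different parts with probability at most $\gamma$.
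\end{definition}

This is a property of the graph alone. The selection rule is given in Figure \ref{fig:select}. It does not look at the signs, and it runs in time polynomial in $n$, $|\calU|$ and the number of rounds.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\columnwidth}{
{\bf Input:} magnitudes $\bar R$, a patch family $\calU$ with cycle ranks at most $c$, and $\eta\in(0,1)$\\
{\bf Output:} a pseudo-FVS $\pF$
\begin{enumerate}
\item[1.] Set $\pF=\emptyset$ and $M=\lceil2^c\ln(1/\eta)\rceil$.
\item[2.] For $j=1,\ldots,M$:
\begin{itemize}
\item[(a)] Choose $U\in\calU$ that maximizes $\rho(\bar R_{U\backslash\pF})$, and set $U_j=U\backslash\pF$.
\item[(b)] Take a maximal spanning forest of the subgraph induced by $U_j$. Add to $\pF$ one endpoint of each edge of this subgraph that is not in the forest.
\end{itemize}
\end{enumerate}
}}
\caption{Selection of feedback nodes from local spectral radii}
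\label{fig:select}
\end{figure}

\subsection{Convergence and Accuracy}
\begin{theorem}
\label{thm:fmp}
Let $r=r(\delta/2,\eta)$, and let $\calU$ be an $(r,\delta/2,c)$-patch family. For arbitrary magnitudes, the algorithm in Figure \ref{fig:select} selects at most $c\lceil2^c\ln(1/\eta)\rceil$ nodes. With probability at least $1-2\eta$, the matrix $tR_{\pT}$ is $(\delta/4,\eta)$-convergent for every $t>0$ such that $\lambda_{\min}(I-tR)\ge\delta$.

For all these models and all $\bh$, approximate FMP converges, with exact means everywhere and exact variances on $\pF$. Its variance error at $i\in\pT$ is at most $2e^{-\delta g_i/8}/(1-e^{-\delta/8})$, where $g_i$ is measured in $\pT$.
\end{theorem}
\begin{IEEEproof}
Each round adds at most $c$ nodes, which gives the bound on $|\pF|$. Let $\rho_*=\rho(\bar R_{U_M})$. Deleting nodes cannot increase the spectral radius of a nonnegative matrix. Hence $\rho(\bar R_{U_j})\ge\rho_*$ for all $j$, and at termination $\rho(\bar R_{U\backslash\pF})\le\rho_*$ for all $U\in\calU$.

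We first show that $\rho_*$ limits the values of $t$ for which the model is valid. The cycle spaces of $U_1,\ldots,U_M$ are linearly independent over $\mathbb F_2$. To see this, take one element from each, not all zero, and let $j$ be the first index with a nonzero element. That element contains a cycle, and so it contains an edge incident to a node selected in round $j$. No later element contains this edge, so the sum is nonzero.

Because the signs are uniform, their products over linearly independent edge sets are independent. The events that $U_1,\ldots,U_M$ are balanced are therefore independent, and each has probability at least $2^{-c}$. By \eqref{eq:balanced},
\begin{equation}
\Pr(\lambda_{\max}(R)<\rho_*)\le(1-2^{-c})^M\le\eta.
\label{eq:witness}
\end{equation}

Next we bound the local spectral radius of the remaining graph. Let $B$ be a ball of radius $r$ in $\calG$ that is not contained in $\pF$, and let $z\ge0$ be a unit leading eigenvector of $\bar R_{B\backslash\pF}$. Under the random partition of $B$, the edges inside the parts contribute at least $(1-\delta/2)\rho(\bar R_{B\backslash\pF})$ to $z^T\bar Rz$ in expectation. For each fixed partition they contribute at most $\rho_*$. Hence
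\begin{equation}
\rho(\bar R_{B\backslash\pF})\le\frac{\rho_*}{1-\delta/2}.
\label{eq:patch}
\end{equation}
Every ball of radius $r$ in $\pT$ lies in such a set $B\backslash\pF$.

If $\rho_*=0$, then $R_{\pT}=0$ and there is nothing to prove. Otherwise put $t_*=(1-\delta)/\rho_*$, which does not depend on the signs. By \eqref{eq:patch}, $t_*R_{\pT}$ has local spectral radius at most $1-\delta/2$. By Theorem \ref{thm:local}, it is $(\delta/4,\eta)$-convergent with probability at least $1-\eta$, and then so is $tR_{\pT}$ for every $t\in[0,t_*]$. Outside the event in \eqref{eq:witness}, the condition $\lambda_{\min}(I-tR)\ge\delta$ forces $t\le t_*$. The assertions about FMP now follow from Section \ref{sec:backfmp}.
\end{IEEEproof}

\subsection{Random Graphs and Grids}
Proposition 3 of \cite{fmp} treats strictly walk-summable models on Erd\H{o}s--R\'enyi graphs. With random signs, validity can replace walk-summability, and the margin may tend to zero.

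\begin{proposition}
\label{prop:er}
For each fixed $d>0$ there are constants $C_0,\beta>0$ such that $\mathfrak G(n,d/n)$ asymptotically almost surely has the following property. For every choice of magnitudes and every $\delta\in[C_0\ln\ln n/\ln n,1)$, a pseudo-FVS with at most $\lceil\ln n\rceil$ nodes can be found in polynomial time. With probability at least $1-2/\sqrt n$ over the signs, approximate FMP with this set converges for every model $I-tR$ with $t>0$ and $\lambda_{\min}(I-tR)\ge\delta$. Its average absolute variance error is $\calO(\delta^{-1}n^{-\beta\delta})=o(1)$.
\end{proposition}
\begin{IEEEproof}
Suppose that a ball of radius $r$ has cycle rank at least two. Take two edges outside a breadth-first search tree, together with the tree paths from their endpoints to the center, and repeatedly remove leaves. The result is a connected graph with $k\le4r+1$ nodes, $k+1$ edges and minimum degree at least two. There are $\calO(k^2)$ such graphs up to isomorphism, and each has at most $d^{k+1}/n$ copies in expectation. Thus, for a small constant $\alpha>0$, all balls of radius at most $\alpha\ln n$ have cycle rank at most one asymptotically almost surely.

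Take $\eta=n^{-1/2}$. For large $C_0$ we have $r=r(\delta/2,\eta)\le\alpha\ln n$. The balls of radius $r$ then form an $(r,0,1)$-patch family, and Theorem \ref{thm:fmp} applies with at most $\lceil\ln n\rceil$ nodes.

If $g_i\le g$, there is a path on $k\le g$ nodes that starts at $i$ and has an additional edge from its last node to an earlier one. The expected number of such nodes $i$ is at most $\sum_{k\le g}kd^k$. For $g=\alpha\ln n$ and small $\alpha$, there are at most $\sqrt n$ of them asymptotically almost surely. Deleting nodes cannot decrease $g_i$. The average error is therefore $\calO(\delta^{-1}(n^{-1/2}+n^{-\alpha\delta/8}))$. This has the stated form, and it tends to zero if $C_0$ is large.
\end{IEEEproof}

On grids we can also prove a matching lower bound.

\begin{proposition}
\label{prop:grid}
Fix $\delta\in(0,0.05]$ and $A>0$. On the square grid with $n$ nodes, suppose we require approximate FMP to be well posed and to converge whenever $\lambda_{\min}(J)\ge\delta$, except on an event of probability at most $n^{-A}$. Then $\calO(\log n)$ feedback nodes suffice for all magnitudes. For some magnitudes $\Omega(\log n)$ nodes are necessary, even if they are selected after the signs are known.
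\end{proposition}
\begin{IEEEproof}
Let $b=\lceil2/\delta\rceil$. A randomly shifted tiling by $b\times b$ blocks of nodes cuts each edge with probability $1/b\le\delta/2$. The blocks, truncated at the boundary, form an $(r,\delta/2,(b-1)^2)$-patch family for every $r$. Theorem \ref{thm:fmp} with $\eta=n^{-A}/2$ gives the upper bound.

For the lower bound, choose $k+1$ disjoint $9\times9$ blocks. Give the edges inside them magnitude $1/3$, and give all other edges magnitude zero. With probability $2^{-64(k+1)}$, the signs around every unit square in these blocks have product $-1$. The horizontal and vertical parts of $R$ then anticommute, and each has norm at most $2/3$. Thus $\|R\|^2\le8/9$ and $\lambda_{\min}(J)>0.05$.

Any $k$ feedback nodes leave some block untouched. To depth four, the computation tree at the center of that block is the $4$-regular tree. In \eqref{eq:lbp}, the values of $\hat J$ directed toward the center are successively $1$, $2/3$, $1/2$ and $1/3$. At the fourth iteration the center has $\hat J^{(4)}_{i\backslash\emptyset}=-1/3$, and $\hat J^{(4)}_{i\backslash u}=0$ for each neighbor $u$. So LBP is not well posed. The requirement therefore fails whenever $2^{-64(k+1)}>n^{-A}$.
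\end{IEEEproof}

{\bf Remarks:} On a grid the tiling partitions the whole graph, so the argument for \eqref{eq:patch} shows that the remaining model is walk-summable. Theorem \ref{thm:local} is needed for graphs that expand. These may also have many short cycles. For example, take the Cartesian product of a path and a $d$-regular graph of girth much larger than $\log\log n$. Each relevant ball lies in the product of a path and a tree. Cutting both factors at every $b$th level, with random offsets, gives patches of at most $bd^b$ nodes. For fixed $d$ and $\delta$, Theorem \ref{thm:fmp} again gives $\calO(\log n)$ feedback nodes.

\section{Conclusions and Future Directions}
\label{sec:concl}
For Gaussian graphical models with random signs, we have shown that walk-summability on balls of radius $\calO(\log\log n)$ implies validity and fast convergence of LBP on every graph. Validity with a margin and with sufficiently high probability also implies convergence, and for bounded degrees both are characterized by sets of logarithmic size. These results give a proof that $\calO(\log n)$ feedback nodes suffice for convergence on grids and sparse random graphs.

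Several questions remain. All of our guarantees require a margin. On grids, the constant in the number of feedback nodes is exponential in $1/\delta^2$, so our bound does not account for the small constants observed in \cite{fmp}. Theorem \ref{thm:fmp} assumes a patch family, and we do not know whether $\calO(\log n)$ nodes suffice on every graph of bounded degree. On graphs with many short cycles, the variances outside the pseudo-FVS remain approximate. Finally, it would be useful to find a condition for biased signs that interpolates between local and global walk-summability.

\end{document}
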